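# Convergence of the EM Algorithm to Hard Partitions in Mixtures of Experts Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of experts can divide its training set cleanly among the experts only by sending the gating parameters to infinity. We ask where the EM algorithm then places the boundaries, and how fast the likelihood converges. We treat linear gaussian experts with scalar output, a linear softmax gate on $n$ inputs, and partitions with at least $3(n+1)$ points per expert. Under a nondegeneracy condition, we show that the gating parameters approach a ray and move along it at constant velocity, and we determine the finite set of possible velocities exactly. The convergence rate of the likelihood equals the likelihood ratio of two experts at a single training point. For data with a density, the condition holds with probability one if there are at most three experts or if $n=1$. We also show that hard limits are plentiful: for $N$ samples from a generic two-expert model, with high probability, on the order of $N^n$ poor partitions are local attractors of EM.

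## 1 Introduction

The mixture of experts architecture (Jacobs, Jordan, Nowlan & Hinton, 1991) combines several regression models through a gating network, and is commonly trained by the EM algorithm (Dempster, Laird & Rubin, 1977; Jordan & Jacobs, 1994). Jordan and Xu (1993) placed it on a continuum running from switching regression to decision trees. They proved that EM converges linearly to a local maximum, given bounds on the Hessian around it.

The decision tree end of this continuum lies at infinity in parameter space, where their theorem does not apply. Yet it is a natural place for the algorithm to go. In the first data set of Jordan and Xu, the two regimes occupy the intervals $[-1,1]$ and $[2,4]$. All hard boundaries between 1 and 2 give the same likelihood, so a choice among them must come from the algorithm. Does EM make a choice, and by what rule?

Later work has not, to our knowledge, addressed this question. Yang and Ma (2011) bound the local rate near the true parameters. Makkuva, Oh, Kannan and Viswanath (2019) prove recovery of a finite gate once the experts have been estimated. Fruytier, Mokhtari and Sanghavi (2025) obtain stationarity bounds and local rates through mirror descent. Rastegar (2026) compares soft and hard population risks as an imposed temperature tends to zero.

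The closest results concern separable logistic regression, where the labels are observed. Gradient descent then diverges logarithmically in the maximum margin direction (Soudry, Hoffer, Nacson, Gunasekar & Srebro, 2018). Natural gradient flow has linearly growing logits when there are fewer points than parameters, in which case the equations decouple (Kerekes, Mészáros & Huszár, 2021). In our setting the points outnumber the parameters and the likelihood is not concave. Each point also asks for its own speed, which may be negative.

In this paper we show that the gate nevertheless settles on a velocity, provided that the limiting partition is nondegenerate. For two experts the rule is as follows. The first few points nearest the limiting boundary lie at distances proportional to their log likelihood ratios. Any remaining freedom is used up by making the next nearest points equidistant. We also determine which nondegenerate partitions attract EM, and count them for two experts. Bad local maxima are known for mixtures of three or more gaussians (Jin, Zhang, Balakrishnan, Wainwright & Jordan, 2016), and specially constructed samples give two gaussians many critical points (Améndola, Drton & Sturmfels, 2015). Our attractors occur for typical samples from the model itself, and no variance collapses.

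Section 2 sets up the problem. Section 3 contains the convergence theorems, and Section 4 treats attracting partitions. The Appendix deals with nondegeneracy.

## 2 The EM algorithm near a hard partition

### The model and the algorithms

The data are $(\xi_t,y_t)\in R^n\times R$, $t=1,\dots,N$, with $n\ge1$. Put $x_t=(\xi_t,1)$ and $d=n+1$. We assume that any $d$ of the $x_t$ are linearly independent.

There are $K\ge2$ experts. Expert $j$ assigns to $y_t$ the gaussian density $p_j(t)$ with mean $\beta_j^Tx_t$ and variance $\sigma_j^2$, and $\psi$ denotes all the expert parameters. The gate assigns probabilities $g_j(t)\propto\exp(\theta_j^Tx_t)$, where $\theta$ lies in $E=\{(\theta_1,\dots,\theta_K):\sum_j\theta_j=0\}$. The log likelihood is $l=\sum_t\ln\sum_jg_j(t)p_j(t)$.

**Algorithm 1**

1. (E step) Compute the posterior probabilities $h_j(t)\propto g_j(t)p_j(t)$.
2. (M step) Update $\beta_j$ by least squares with weights $h_j(t)$, and set $\sigma_j^2$ to the weighted mean squared residual, using either the old or the new $\beta_j$. Choose the new $\theta$ to maximize $Q_g=\sum_{t,j}h_j(t)\ln g_j(t)$.

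The maximizer exists and is unique, because the posteriors are positive and the $x_t$ span $R^d$.

**Algorithm 2** ($K=2$). Proceed as above, but update $\theta$ by one Newton step on $Q_g$, multiplied by a learning rate $\gamma>0$.

Algorithm 2 is the two-expert case of the algorithm that Jordan and Xu analyzed.

### Hard partitions and balanced vectors

A *partition* assigns each point $t$ to a class $j(t)$. We require each class to have at least $3d$ points and a positive least squares residual variance. Let $\psi^*$ be the classwise maximum likelihood fit, and let $l^*$ be the value of $\sum_t\ln p_{j(t)}(t)$ at $\psi^*$.

A *pair* is an index $i=(t,j)$ with $j\ne j(t)$. Its *margin* is

$$m_i=(\theta_{j(t)}-\theta_j)^Tx_t=z_i^T\theta .$$

The vectors $z_i\in E$ so defined span $E$. Write $r_i(\psi)=p_j(t)/p_{j(t)}(t)$ and $r_i=r_i(\psi^*)$. Define the *target* $c_i$ and an increasing function $\phi$ by

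$$\begin{aligned}c_i&=-\ln r_i, & \phi(s)&=-e^{-s} &&\text{for Algorithm 1},\\ c_i&=\gamma(1-r_i), & \phi(s)&=s &&\text{for Algorithm 2}.\end{aligned}$$

We measure closeness to the partition by

$$\epsilon=\exp(-\min_im_i)+\|\psi-\psi^*\| .$$

A run *hardens* to the partition if $\epsilon_k\to0$ as the iteration number $k$ grows.

Call $u\in E$ *separating* if $z_i^Tu>0$ for all $i$. Such a vector determines a sequence of *layers*. Starting from $V_0=\{0\}$, put

$$\tau_p=\min\{z_i^Tu:z_i\notin V_{p-1}\}.$$

Let $T_p$ be the set of pairs attaining this minimum, and let $V_p=V_{p-1}+\mathrm{span}\{z_i:i\in T_p\}$. We stop when $V_p=E$. A *relation* on $T_p$ is a nonzero vector $\lambda$ with $\sum_{i\in T_p}\lambda_iz_i\in V_{p-1}$.

- The layer is an *anchor* if $T_p=\{i\}$ and $\tau_p=c_i$.
- The layer is a *tie* if it has exactly one relation up to scale, this relation has $\sum_i\lambda_i\ne0$, and the numbers $\lambda_i(c_i-\tau_p)$, $i\in T_p$, are all positive or all negative.

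A separating vector is *balanced* if each of its layers is an anchor or a tie. There are finitely many balanced vectors, since the sets $T_p$ determine the heights $\tau_p$ one after another. Related layer-by-layer constructions appear in Kohlberg's (1971) criterion for the nucleolus and in the treatment of degenerate data by Soudry et al. (2018).

The partition is *nondegenerate* if the $c_i$ are distinct and nonzero and the following condition holds.

**(N)** If the first $p-1$ layers of a separating vector are anchors or ties, and $T_p$ has a relation, then every relation on $T_p$ has nonzero sum, and $\tau_p\neq c_i$ whenever $z_i\notin V_{p-1}$.

The relation in (N) is unique up to scale, since two independent relations could be combined into one with zero sum. Also, a relation on $T_1$ would satisfy $\tau_1\sum\lambda_i=0$. Hence (N) makes every first layer linearly independent, and a balanced vector always begins with an anchor.

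**Proposition 1** *Suppose that the data have a joint density, and that $K\le3$ or $n=1$. With probability one, every partition is nondegenerate for Algorithm 1 and, if $K=2$, for Algorithm 2 with every $\gamma>0$.*

The proof is in the Appendix.

### The form of an EM step

Let $\Delta=\theta^+-\theta$, where $+$ marks updated values. Below, $C,\kappa>0$ and $\rho\in(0,1)$ are constants that may change from line to line.

**Lemma 1** *There is a constant $B$ such that, for sufficiently small $\epsilon$, we have $|z_i^T\Delta|\le B$ for all $i$, and*

$$\sum_ie^{-m_i}\big[\phi(z_i^T\Delta)-\phi(c_i)+O(\epsilon)\big]z_i=0,\tag{1}$$

$$\|\psi^+-\psi^*\|\le C\big(e^{-\min_i m_i}+\|\psi-\psi^*\|^2\big),\tag{2}$$

$$l^*-l=\sum_i(1-r_i)e^{-m_i}+O(\epsilon^2).\tag{3}$$

*For Algorithm 2 we may take $B$ proportional to $\gamma$.*

**Proof.** For Algorithm 1, the equations $\sum_t[h_j(t)-g_j^+(t)]x_t=0$ can be written

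$$\sum_{i=(t,j)}e^{-m_i}\big[h_{j(t)}(t)\,r_i(\psi)-g^+_{j(t)}(t)\,e^{-z_i^T\Delta}\big]z_i=0.\tag{4}$$

Here $h_{j(t)}(t)=1+O(\epsilon)$. As $\epsilon\to0$ we have $0\ge Q_g(\theta^+)\ge Q_g(\theta)\to0$, so $g^+_{j(t)}(t)\to1$. For Algorithm 2, with $g_i=g_j(t)$, the Newton equations are

$$\sum_ig_i(1-g_i)\Big[z_i^T\Delta-\frac{\gamma(1-r_i(\psi))}{1-g_i+g_ir_i(\psi)}\Big]z_i=0.\tag{5}$$

In both cases the coefficient of $z_i$ is a positive multiple of $z_i^T\Delta-\hat c_i$, where $\hat c_i\to c_i$ as $\epsilon\to0$. Thus $\Delta$ is a weighted least squares fit to $\hat c$. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the exact fits on the bases contained in $\{z_i\}$ (Ben-Tal & Teboulle, 1990). This gives $B$. It follows that $g^+_{j(t)}(t)=1+O(\epsilon)$, which yields Eq. (1).

The expert update is smooth in the posteriors, and the classwise sums of squares are stationary at $\psi^*$. This gives Eq. (2). For Eq. (3), write

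$$l=\sum_t\ln p_{j(t)}(t)+\sum_t\ln\frac{1+\sum_{j\ne j(t)}r_{(t,j)}(\psi)e^{-m_{(t,j)}}}{1+\sum_{j\ne j(t)}e^{-m_{(t,j)}}}.$$

The first sum is stationary at $\psi^*$, and expanding the second gives the result. □

The next lemma says that the lowest margins move at their target speeds as long as they can do so independently. Fix a proper subspace $V\subset E$, and put $U=\{i:z_i\notin V\}$ and $\mu=\min_{i\in U}m_i$. Let $G$ be the least $R\geq0$ for which the vectors $z_i$ with $i\in U$ and $m_i\le\mu+R$ are dependent modulo $V$. If there is no such $R$, put $G=\infty$.

**Lemma 2** *(i) For sufficiently small $\epsilon$ and all $i\in U$,*

$$e^{\mu-m_i}|z_i^T\Delta-c_i|\le C(e^{-G}+\epsilon).\tag{6}$$

*(ii) Let $V=\{0\}$ and fix $R$. If $\mu$ is large enough, the pairs with $m_i\le\mu+R$ lie in the first layer of some separating vector. Under (N), therefore, $G\to\infty$ as $\mu\to\infty$.*

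**Proof.** (i) If $m_i\ge\mu+G$, use the bound $B$. The other pairs in $U$ are independent modulo $V$. For such a pair $i$, choose a vector in $V^\perp$ that has inner product one with $z_i$ and zero with the rest of these vectors. Take its inner product with Eq. (1).

(ii) Suppose that a set $T$ of pairs lies within $R$ of $\mu$ for arbitrarily large $\mu$. Then $u=\theta/\mu$ solves, up to arbitrarily small errors, the system $z_i^Tu\ge1$ for all $i$, with equality on $T$. The right-hand sides for which a finite system of linear inequalities is solvable form a closed set. Hence an exact solution exists. □

## 3 Theoretical convergence results

**Theorem 1** *Suppose that a run of Algorithm 1 hardens to a nondegenerate partition. Then there are a balanced vector $v$, a vector $\theta^\circ$ and $\rho<1$ such that*

$$\theta^{(k)}=kv+\theta^\circ+O(\rho^k).\tag{7}$$

*If $i$ is the first anchor of $v$, then for some $A>0$,*

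$$l^*-l^{(k)}=(A+o(1))\,e^{-kc_i}.\tag{8}$$

*Thus the convergence rate is the likelihood ratio $r_i$. Eqs. (7) and (8) also hold for Algorithm 2 if $\gamma\le\gamma_0$, where $\gamma_0>0$ depends only on the data and the partition.*

**Proof.** By Lemma 1 the sequence $\theta^{(k)}/k$ is bounded. "Limit point" will always refer to this sequence. We find the layers one at a time. At stage $p$ we have a subspace $V$, initially $\{0\}$, with the following properties.

(a) For some $v_V\in V$, the orthogonal projection of $\theta^{(k)}-kv_V$ on $V$ converges geometrically.

(b) If $p>1$, then $\epsilon_k=O(\rho^k)$. Moreover, all limit points are separating and share their first $p-1$ layers, which are anchors or ties and span $V$.

Suppose that $V\ne E$, and define $U$, $\mu_k$ and $G_k$ as in Lemma 2. We omit the index $k$ where no confusion can arise.

**Case 1: $G_k\to\infty$.** Let $S$ be the set of $j\in U$ with $\liminf(m_j-\mu)<\infty$. For large $k$ the minimum $\mu$ is attained only in $S$. Let $i$ have the smallest target in $S$. We claim that eventually $\mu=m_i$.

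If $S\neq\{i\}$, put $D_k=\min_{j\in S\setminus\{i\}}m_j-m_i$. Choose $R>2B$ such that $D_k\ge-R$ infinitely often. Suppose that $k$ is large and $|D_k|\le R$. At time $k$, both $i$ and the pair attaining the minimum in $D_{k+1}$ lie within $R+2B$ of $\mu_k$. By Eq. (6) and the distinctness of the targets, $D_{k+1}\ge D_k+\kappa$. Since $|D_{k+1}-D_k|\le2B$, we eventually have $D_k\ge R-2B>0$. This proves the claim.

Eq. (6) now gives $z_i^T\Delta\to c_i$. If $p=1$, then $c_i>0$, because $m_i\to\infty$ and $c_i\ne0$. All limit points are therefore separating, and Eq. (2) gives $\epsilon_k=O(\rho^k)$.

If $G_k/k\to0$ along a subsequence, then the $p$th layer of some limit point has a relation and height $c_i$, contrary to (N). Hence $G_k\ge\kappa k$ for large $k$. By Eq. (6), $m_i-kc_i$ converges geometrically. We set $T=\{i\}$ and $\tau=c_i$.

**Case 2: $\liminf G_k<\infty$.** By Lemma 2(ii), $p>1$. A *circuit* is a minimal subset of $U$ that is dependent modulo $V$. Call it *recurrent* if, along some subsequence, all its margins stay within a bounded distance of $\mu$. At least one circuit is recurrent.

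A recurrent circuit lies in the $p$th layer of a limit point. By (N), its relation can be normalized so that $\sum\lambda_i=1$, and its *height* $(\sum\lambda_iz_i)^Tv_V$ differs from $c_j$ for every $j\in U$. Whenever the circuit lies within a fixed distance of $\mu_k$, property (a) shows that $\mu_k=\sum\lambda_im_i+O(1)$ equals $k$ times its height, up to a bounded error.

Let $\tau$ be the *least* height of a recurrent circuit. For $i\in U$ put

$$w_i=e^{k\tau-m_i},\qquad\delta_i=z_i^T\Delta-\tau,\qquad a_i=\phi(\tau)-\phi(c_i)\neq0,$$

and let $W_k=\sum_Uw_i$. We use $F_k=\sum_Ua_iw_i$ as a Lyapunov function. Its increment is

$$F_{k+1}-F_k=\sum_Ua_iw_i(e^{-\delta_i}-1).\tag{9}$$

Fix a large $R$. Every sufficiently late time is of one of the following three types, and type III occurs infinitely often.

*Type I: $G_k>R$.* By Eq. (6), replacing each $\delta_i$ by $c_i-\tau$ changes Eq. (9) by at most $C(e^{-R}+\epsilon_k)W_k$. Each number $a_i(e^{\tau-c_i}-1)$ is positive. For $R$ large enough, then, $F_{k+1}-F_k\ge\kappa W_k$.

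*Type II: a recurrent circuit of height greater than $\tau$ lies within $R$ of $\mu_k$.* Then $W_k$ and $F_{k+1}-F_k$ are $O(\rho^k)$.

*Type III: a recurrent circuit of height $\tau$ lies within $R$ of $\mu_k$.* Then $W_k$ is bounded above and away from zero. Let $S_k=\{i\in U:m_i\le(\tau+\eta)k\}$, where $\eta>0$ is chosen as follows. For each nonempty $S\subset U$, take the lower limit of $\max_Sm_i/k-\tau$ along times of type III. Let $\eta$ be smaller than all those lower limits that are positive. For large $k$, the set $S_k$ then lies in the $p$th layer of some limit point $u$ with $\tau_p=\tau$.

Project Eq. (1) on $V^\perp$ and multiply by $e^{k\tau}$. Writing $\bar z_i$ for the projection of $z_i$, we obtain

$$\sum_{S_k}w_i[\phi(\tau+\delta_i)-\phi(c_i)]\bar z_i=O(\rho^k).\tag{10}$$

By (a), $\bar z_i^T(\Delta-u)=\delta_i+O(\rho^k)$ for $i\in S_k$. Taking the inner product of Eq. (10) with $\Delta-u$ and adding it to Eq. (9) gives

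$$F_{k+1}-F_k=\sum_{S_k}w_iH_i(\delta_i)+O(\rho^k),\tag{11}$$

where

$$H_i(\delta)=a_i(e^{-\delta}-1+\delta)+\delta[\phi(\tau+\delta)-\phi(\tau)].$$

For Algorithm 1 this is

$$H_i(\delta)=r_i(e^{-\delta}-1+\delta)+e^{-\tau-\delta}(e^\delta-1-\delta).$$

For Algorithm 2 it is $\delta^2+(\tau-c_i)(e^{-\delta}-1+\delta)$, where $\tau$, $c_i$ and $\delta_i$ are $O(\gamma)$ by Lemma 1. With a suitable $\gamma_0\le1$, we have $H_i(\delta_i)\ge\kappa\delta_i^2$ in both cases.

Thus $F_{k+1}-F_k\ge-C\rho^k$ at all late times. Since $F_k$ is bounded along times of type III, it converges, and its increments tend to zero. One step after a time of type III, $W_k$ is still bounded away from zero. A sufficiently late time with this property cannot be of type I or II. Hence all late times are of type III.

The circuits that occur at times $k$ and $k+1$ both lie in $S_k$, which by (N) contains only one circuit. The circuit is therefore a fixed set $T$, with normalized relation $\lambda$. Eq. (11) shows that $\delta_i\to0$ for $i\in T$. Extending $\lambda$ by zero, we deduce from Eq. (10) that for some scalars $s_k$,

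$$w_i[\phi(\tau+\delta_i)-\phi(c_i)]=s_k\lambda_i+O(\rho^k),\qquad i\in S_k.\tag{12}$$

For $i\in T$ the left side is bounded away from zero and has the sign of $a_i$. So the products $\lambda_ia_i$ have a common sign, as a tie requires.

We next show that $\zeta_i=m_i-k\tau$ converges geometrically for $i\in T$. Put $\alpha_i=a_i/\phi'(\tau)$. This equals $e^{\tau-c_i}-1$ for Algorithm 1 and $\tau-c_i$ for Algorithm 2, so $\alpha_i>-1$. Taking logarithms in Eq. (12) gives

$$\zeta_i=\ln|a_i/\lambda_i|-\ln|s_k|+\delta_i/\alpha_i+O(\delta_i^2+\rho^k).$$

By (a), $\lambda^T\zeta$ converges geometrically. As $\sum\lambda_i=1$, it follows that $\ln|s_k|$ converges, and hence so does $\zeta$. Let $\omega_k$ be the projection of $\zeta^{(k)}-\lim\zeta$ on $\lambda^\perp$. Since $\delta=\zeta^{(k+1)}-\zeta^{(k)}$ and $\lambda^T\delta=O(\rho^k)$, eliminating $s_k$ gives

$$\omega_{k+1}=(I+J)\omega_k+O(\|\omega_k\|^2+\rho^k),\qquad(J\omega)_i=\alpha_i\Big(\omega_i-\frac{\sum_j\lambda_j\alpha_j\omega_j}{\sum_j\lambda_j\alpha_j}\Big).$$

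Give $\lambda^\perp$ the inner product $\langle\omega,\omega'\rangle=\sum|\lambda_i/\alpha_i|\omega_i\omega_i'$. The common sign of the $\lambda_i\alpha_i$ implies

$$\langle J\omega,\omega'\rangle=\sum_i|\lambda_i/\alpha_i|\,\alpha_i\omega_i\omega_i'.$$

So $J$ is self-adjoint with eigenvalues greater than $-1$. If $J\omega=0$, then $\omega$ is constant, and $\lambda^T\omega=0$ forces $\omega=0$. The eigenvalues of $I+J$ are therefore positive and different from one.

Let $M_k$ be the supremum of the absolute eigencoordinates of $\omega_k,\omega_{k+1},\dots$. Read the recursion forward for eigenvalues below one and backward for eigenvalues above one. This gives $M_{k+1}\le(\rho_0+o(1))M_k+O(\rho^k)$ for some $\rho_0<1$, and geometric convergence follows.

**Completion of the stage.** In both cases $m_i-k\tau$ converges geometrically on $T$, and $\mu_k=k\tau+O(1)$. Let $j\in U\setminus T$, so that $c_j\ne\tau$. By Eq. (6) in Case 1, or Eq. (12) in Case 2, there is $\eta'>0$ such that $z_j^T\Delta=c_j+o(1)$ whenever $m_j\le(\tau+\eta')k$.

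If $c_j<\tau$, this inequality cannot hold at a late time, since $m_j-k\tau$ would then decrease to $-\infty$. If $c_j>\tau$, then $m_j-k\tau$ gains a fixed amount at each late time when it holds. Either way, $\liminf m_j/k>\tau$. Thus $T$ is exactly the $p$th layer of every limit point, and (a) and (b) hold for the enlarged subspace.

After finitely many stages $V=E$, which proves Eq. (7). For the first anchor $i$, Eq. (2) now gives $\epsilon_k=O(e^{-kc_i})$. Eq. (3) then gives Eq. (8) with $A=(1-r_i)\exp(-z_i^T\theta^\circ)$. □

The list of velocities in Theorem 1 cannot be shortened.

**Theorem 2** *For either algorithm and every balanced vector $v$, some run hardens to the partition and satisfies Eq. (7). In particular, a nondegenerate partition is the limit of a hardening run of Algorithm 1 if and only if it has a balanced vector.*

**Proof.** Choose $\theta^\circ$ layer by layer so that on each tie $T_p$,

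$$z_i^T\theta^\circ=\ln\big|[\phi(\tau_p)-\phi(c_i)]/\lambda_i\big|+\nu_p.$$

Since $\sum\lambda_i\ne0$, the constant $\nu_p$ can be chosen to meet the single compatibility condition.

Substitute $\theta=kv+\theta^\circ+\omega$ in Eq. (4) or (5). For each $p$, project the equation on $V_p\cap V_{p-1}^\perp$ and multiply by $e^{k\tau_p}$. Time now enters only through the numbers $\exp(-kz_i^Tv)$ and, for $z_i\notin V_{p-1}$ and $i\notin T_p$, the numbers $\exp(-k(z_i^Tv-\tau_p))$. Collect them in a vector $q$. At each step $q$ is multiplied by a fixed diagonal matrix with entries in $(0,1)$.

The equations are smooth in $(\Delta,\omega,\psi,q)$. At $\omega=0$, $\psi=\psi^*$, $q=0$ they read

$$\sum_{i\in T_p}e^{-z_i^T\theta^\circ}[\phi(z_i^T\Delta)-\phi(c_i)]z_i\in V_{p-1}\qquad\text{for all }p.$$

These hold at $\Delta=v$. Their derivative in $\Delta$ is block triangular with positive definite diagonal blocks. By the implicit function theorem and the uniqueness of the gate update, the iteration is given by a smooth map of $(\omega,\psi,q)$ near the fixed point $(0,\psi^*,0)$.

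We use the strong stable manifold theorem (Hirsch, Pugh & Shub, 1977, Section 5). Through a fixed point of a smooth map, invertible or not, there is a local manifold whose orbits stay nearby and converge geometrically to the point. Its tangent space is the sum of the generalized eigenspaces with eigenvalues of modulus less than one.

Because $q$ contracts autonomously, all the other generalized eigenspaces lie in $\{q=0\}$. The tangent space therefore projects onto the $q$ space, and the manifold contains a point above every small $q$. Start the run at such a point, with $q$ equal to its value at a large time. □

**Corollary 1** *Let $K=2$, under the assumptions of Theorem 1. The boundary $g_1=g_2$ converges to a hyperplane. For some $a\in\{1,\dots,d\}$, the $a$ nearest training points lie at distinct distances from it, proportional to their targets. If $a<d$, the next $d-a+1$ points are equidistant from it. The hyperplane does not maximize the margin in any norm on the input space.*

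**Proof.** The margins of $v$ are proportional to distances from the hyperplane, in any norm. Any $d$ of the $z_i$ are independent. Hence a tie that follows $a$ anchors has $d-a+1$ points and is the last layer. The nearest point is unique, so a small parallel shift increases the margin. □

For example, let $n=1$, and let $\xi_0<\xi_1<\xi_2$ be consecutive inputs, with the classes divided between $\xi_0$ and $\xi_1$. Suppose that $\xi_1$ is the first anchor. The second layer is $\{\xi_0\}$, $\{\xi_2\}$ or $\{\xi_0,\xi_2\}$, and the boundary converges, respectively, to

$$\frac{c_1\xi_0+c_0\xi_1}{c_0+c_1},\qquad\xi_1-\frac{c_1(\xi_2-\xi_1)}{c_2-c_1},\qquad\frac{\xi_0+\xi_2}{2}.$$

In the second case its distance from $\xi_1$ does not depend on the width of the gap between the classes.

## 4 Theoretical analysis of the attracting partitions

Consider a partition that has a separating vector. Call it *attracting* if every run started with sufficiently small $\epsilon$ hardens to it. These starting points form a nonempty open set. Call a pair *exposed* if it lies in the first layer of some separating vector.

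**Theorem 3** *A nondegenerate partition with a separating vector is attracting for Algorithm 1 if and only if $r_i<1$ for every exposed pair. The same condition is sufficient for Algorithm 2 with any $\gamma>0$.*

**Proof.** Assume the condition, and let $\mu=\min_im_i$. Consider the region $\|\psi-\psi^*\|\le\eta$, $\mu\ge\mu_0$, with $\eta$ small and then $\mu_0$ large. Eq. (2) preserves the first inequality. By Lemma 2, each pair with $m_i\le\mu+B+1$ is exposed and gains at least $c_i/2>0$ in one step. Every other margin remains above $\mu+1$. Thus $\mu$ increases by at least a fixed amount at every step, and Eq. (2) gives $\psi\to\psi^*$.

Conversely, suppose that $i$ lies in the first layer of $u$ and $r_i>1$. (Nondegeneracy excludes $r_i=1$.) That layer is independent, so we can perturb $u$ to make it $\{i\}$. By Eq. (3), $l(su,\psi^*)>l^*$ for all large $s$. Algorithm 1 never decreases $l$, so a run started there cannot harden to the partition. □

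Once the experts are fitted, this criterion involves only the exposed points. It can therefore hold by chance at a poor partition.

**Theorem 4** *Let the data be independent draws from a two-expert model with finite parameters and positive variances. Assume that the input density has finite second moments and is positive on an open ball. Let $H_0$ be a hyperplane meeting the ball, such that the population least squares fits on its two sides have different residual variances.*

*Then there are $\alpha,\kappa>0$ such that, with probability tending to one, at least $\alpha N^n$ two-class partitions are attracting for both algorithms and satisfy*

$$l^*\le l(\text{true parameters})-\kappa N.\tag{13}$$

*These partitions may be required to come from any fixed neighborhood of $H_0$, with $\alpha$ depending on the neighborhood.*

Hyperplanes produce only $O(N^n)$ partitions in all (Cover, 1965), so the order is exact. The assumption on $H_0$ is generic. If the true gate is not constant, take for $H_0$ one of its level sets through the ball. The difference of the two residual variances is affine in the true $\sigma_1^2$, with slope $E[g_1\mid\text{side 1}]-E[g_1\mid\text{side 2}]\ne0$. Given the other parameters, it vanishes for at most one value of $\sigma_1^2$.

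**Proof.** Represent oriented hyperplanes by unit vectors $u\in R^d$, and let $\psi(u)$ be the population fit on the two sides. Let $O$ be a small closed cap around the vector $u_0$ representing $H_0$. On $O$, the fit $\psi(u)$ is continuous and its two variances differ.

Half-space indicators multiplied by an integrable function obey a uniform law of large numbers (van der Vaart & Wellner, 1996, Sections 2.4 and 2.6). Hence, uniformly on $O$, the sample fits converge to $\psi(u)$, and $l^*/N$ converges to the expected log density of the corresponding hard model. At $u_0$ this model is discontinuous across $H_0$ and the true model is continuous, so their Kullback–Leibler divergence is positive. Shrinking $O$ gives Eq. (13) throughout $O$.

The hyperplanes $x_t^\perp$ divide $R^d$ into cells, one for each linear dichotomy. Call $t$ a *wall* of a cell if $x_t^\perp$ carries one of its facets. Every exposed point is a wall. To see this, shift the separating hyperplane in parallel until it reaches that point. This gives a nonzero vector in the closed cell and in $x_t^\perp$. The hyperplanes through this vector have independent normals, so each carries a facet.

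With positive probability, $n$ independent inputs span a hyperplane in the interior of $O$. By the law of large numbers for U-statistics, there is $\alpha_1>0$ such that, with probability tending to one, this interior contains at least $3\alpha_1N^n$ vertices of the arrangement. In the affine chart $u^Tu_0=1$, each vertex is the unique minimizer of a fixed generic linear function over one closed cell. So at least $3\alpha_1N^n$ cells meet $O$.

By Cover's bound applied within $x_t^\perp$, each point is a wall of at most $CN^{n-1}$ cells. For large $L$, then, at most $\alpha_1N^n$ cells have more than $L$ walls. For large $R$, with probability tending to one, at most $\alpha_1N^n$ cells have a wall with $\|x_t\|>R$. Discard both kinds. Condition on the inputs, and choose a vector $u\in O$ in each of the remaining cells that meet $O$. There are at least $\alpha_1N^n$ of them.

Of two gaussians with different variances, the narrower has the larger density near its own mean, and the wider has the larger density in the tails. By compactness there are $\eta,\pi_0,R'>0$ with the following property. For $u\in O$, $\|x_t\|\le R$ and either expert of $\psi(u)$, there is conditional probability at least $\pi_0$ that $|y_t|\le R'$ and that this expert's log density exceeds the other's by $\eta$.

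Call a cell *successful* if this event occurs at each wall for the wall's own expert. Success has conditional probability at least $\pi_0^L$. Cells with no common wall succeed independently, so the number of successes has variance at most $N(CN^{n-1})^2=o(N^{2n})$. By Chebyshev's inequality, at least $\alpha_1\pi_0^LN^n/2$ cells succeed, with probability tending to one.

By the uniform convergence of the fits, $r_i<1$ at every wall of every successful cell. Proposition 1 and Theorem 3 complete the proof. □

## 5 Concluding remarks

At a finite maximum, the rate of EM is an eigenvalue of a matrix summed over the whole training set. At a nondegenerate hard partition it is the likelihood ratio at one point. The limiting boundaries depend on the outputs as well as the inputs, through finitely many conditions that can be checked directly.

Several questions remain. For $K\ge4$ and $n\ge2$ we assume nondegeneracy and have not proved that it is generic. We have not treated hierarchical gates, or runs in which only some of the gating probabilities become hard. Finally, Theorem 4 counts attractors but does not estimate how often a given initialization reaches them.

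## Appendix

Here we prove Proposition 1. There are finitely many partitions, so we may fix one.

**Step 1: the inputs.** A *pattern* is a sequence $T_1,\dots,T_p$ of disjoint nonempty sets of pairs. Let $M$ be the matrix of the map

$$(u,\tau_1,\dots,\tau_p)\mapsto(z_i^Tu-\tau_s)_{s\le p,\ i\in T_s}.$$

Its entries are polynomial in the inputs. With probability one, the inputs are in general position and each such $M$ has locally constant rank. Fix such inputs.

We claim that if the pattern consists of the first layers of a separating vector $u$, then no nonzero $\lambda$ on their union satisfies $\sum\lambda_iz_i=0$ and sums to zero on every layer.

Such a $\lambda$ would be a left null vector of $M$, while $(u,\tau)$ is a right null vector. By constancy of rank, the latter extends smoothly as a null vector when the inputs vary. Differentiating in $\xi_t$ and multiplying by $\lambda^T$ gives

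$$\sum_j\lambda_{(t,j)}\nabla f_{j(t)j}=0,\qquad\text{where }f_{ab}(\xi)=(u_a-u_b)^T(\xi,1).$$

No $f_{ab}$ with $a\neq b$ is constant, since it is positive on class $a$ and negative on class $b$. Hence some point $t$, of class $a$ say, occurs in two pairs $(t,b)$ and $(t,b')$ with nonzero coefficients. This is impossible if $K=2$. If $K=3$ or $n=1$, we have $\nabla f_{ab'}=\alpha\nabla f_{ab}$ for some $\alpha\ne0$. To reach a contradiction, note that the vector of a pair in a layer is never in the span of vectors with smaller margins.

Suppose that $\alpha<0$. Class $a$ has at least $3d$ points, and at most $n$ of them satisfy $f_{ab}=f_{ab}(\xi_t)$. So either $d$ of them have $f_{ab}<f_{ab}(\xi_t)$, or $d$ of them have $f_{ab'}<f_{ab'}(\xi_t)$. The span of the corresponding vectors contains $z_{(t,b)}$ or $z_{(t,b')}$, respectively. This is a contradiction.

Suppose that $\alpha>0$. Since $f_{bb'}=f_{ab'}-f_{ab}$ is not constant, $\alpha\ne1$, and by symmetry we may take $\alpha>1$. Each point $s$ of class $b$ has $f_{ab}(\xi_s)<0<f_{ab}(\xi_t)$, so

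$$0<f_{bb'}(\xi_s)<f_{bb'}(\xi_t)=f_{ab'}(\xi_t)-f_{ab}(\xi_t).$$

Thus $(t,b)$ and all the pairs $(s,b')$ have smaller margins than $(t,b')$. The span of their vectors contains $z_{(t,b')}$, which is again a contradiction. The claim is proved.

**Step 2: the outputs.** The targets are analytic functions of $y$ on the connected open set where all residual variances are positive. We show that these functions are linearly independent. Any fixed nontrivial combination of them then vanishes only on a null set.

For Algorithm 1, suppose that $\sum\nu_ic_i\equiv0$. Multiply the outputs of class $a$ by $s\to\infty$. For $t$ in this class, $c_{(t,j)}=s^2y_t^2/(2\sigma_j^2)+O(s)$. All other targets are $O(\ln s)$. Hence

$$\sum_{t:\,j(t)=a}\ \sum_{j\ne a}\nu_{(t,j)}\,y_t^2/\sigma_j^2\equiv0.$$

These $y_t$ and $\sigma_j$ can be varied independently. Since $a$ was arbitrary, $\nu=0$.

For Algorithm 2, add $s\beta^Tx_t$ to the outputs of class 1. The variances and the within-class residuals are unchanged. For each pair $i=(t,j)$,

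$$-\ln r_i=s^2(\beta^Tx_t)^2/(2\sigma_j^2)+O(s).$$

For generic $\beta$ the leading coefficients are positive and distinct. The constant 1 and the $r_i$ are therefore linearly independent, and so are the $1-r_i$. Nondegeneracy does not depend on the common factor $\gamma$.

**Step 3: conclusion.** By Step 2, the targets are distinct and nonzero for almost every $y$. Suppose that the first $p-1$ layers of a separating vector $u$ are anchors or ties, and that $\lambda$ is a relation on $T_p$. Extend $\lambda$ to the earlier layers so that $\sum\lambda_iz_i=0$. Working from the last earlier tie to the first, subtract multiples of their similarly extended relations, so that $\lambda$ sums to zero on each of these ties. Taking the inner product with $u$ gives

$$\tau_p\sum_{i\in T_p}\lambda_i+\sum_{i\ \text{an earlier anchor}}\lambda_ic_i=0.\tag{14}$$

The anchor coefficients cannot all vanish. Otherwise $\lambda$ would sum to zero on every layer, contrary to Step 1.

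The earlier anchors are exactly the earlier layers with one element. For each pattern, we can therefore fix $\lambda$ and its extension using the inputs alone. Choose it with sum zero on $T_p$ if this is possible, and with sum one otherwise. In the first case, Eq. (14) is a nontrivial linear equation in the targets. In the second case, it becomes one if $\tau_p=c_j$ for some $j$ with $z_j\notin V_{p-1}$. A failure of (N) thus places $y$ in one of finitely many null sets, and Fubini's theorem completes the proof. □
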